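# Location-Aware Edge Caching with Correlated Demands: Minimax Regret for Every Library Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge node that stores $c$ of $F$ files learns popularity from demands that fluctuate together. Yang *et al.* model the mean demand as a linear function of $d$ attributes, and state a time-averaged regret of order $cN\sqrt{d/T}\,\ln T$ for $N$ nodes and $T$ slots. We allow arbitrary correlation between files, and attributes that depend on past demands. For long horizons and every $F>c$, we prove a regret of order $N\sqrt{\bar c(\bar c+\kappa)d\ln T/T}$, where $\bar c=\min\{c,F-c\}$ and $\kappa\le d$ is an explicit function of $F/c$ and $d$. A lower bound matches this rate up to an absolute constant when $F\le 2c$, $c\ge\kappa$ or $F\ge cd^2$, and up to $O(\ln^{1/4}d)$ otherwise. We also give a polynomial-time algorithm whose regret vanishes under an arbitrary disturbance common to all files.

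## I. Introduction

Storing popular files near users relieves the backhaul, but popularity has to be learned while the cache is running. Two features of demand make this difficult. Files at one node serve the same users, so their fluctuations are correlated. Moreover, attributes such as recent view counts depend on earlier fluctuations.

Yang *et al.* [1] proposed a linear demand model with one unknown vector per location. Their Theorem 1 states that, under zero-mean noise, ridge regression with an upper confidence term has time-averaged regret

$$O\Big(cN\sqrt{d(\ln T)\ln(\mu+T\eta^2/d)/T}\Big),\tag{1}$$

where $\mu$ is the ridge parameter and $\eta$ bounds the attributes. They give no lower bound.

In this paper, we study how the best possible regret depends on the cache, the library, the dimension and the horizon together. Put

$$K=\frac Fc,\qquad \bar c=\min\{c,F-c\},\qquad \kappa=\min\Big\{d,\sqrt{\min\{K,d\}\ln(eK)}\Big\}.$$

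Our contributions are as follows.

- We prove the bound $O\big(N\sqrt{\bar c(\bar c+\kappa)d\ln T/T}\big)$ with no assumption on the correlation between files (Theorem 1). It replaces $c^2\ln T$ in the square of (1) by $\bar c(\bar c+\kappa)$. For fixed $c,d,F$, it gains a factor of order $\sqrt{\ln T}$.
- For $c\ge2$, we obtain vanishing regret under an arbitrary common disturbance (Theorem 2). The corresponding bound in [1, Theorem 2] does not vanish.
- We prove a lower bound for all $F>c$ and $d\ge2$ (Theorem 3). It shows that Theorem 1 is optimal up to a constant outside one range of parameters, and up to $O(\ln^{1/4}d)$ inside it.

Section II reviews earlier work, and Section III gives the model. Sections IV and V present the algorithms and their guarantees. Section VI contains the lower bound, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

The caching problem is a contextual combinatorial semi-bandit. Bounds in this section are cumulative and refer to one node.

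Qin *et al.* analyzed an upper confidence algorithm for this problem [2]. Takemura *et al.* sharpened its regret to $\tilde O(d\sqrt{cT}+cd)$ [3]. Both analyses treat the noises within a slot as successive martingale differences. Wen *et al.* obtained $\tilde O(\sqrt{cdT})$ for finite libraries [4]. They use layered elimination, which needs attributes that do not depend on past noise. By Theorem 3, neither of these two rates extends to our model.

For $c=1$, Li *et al.* showed that a factor $\sqrt{\ln T}$ is necessary [5], and Zhang obtained $O(d\sqrt{T\ln T})$ [6]. The closest work is by Jin [7], who treats $c=1$ with adaptive attributes:

| Range | Upper bound in [7] | Lower bound in [7] |
|---|---|---|
| $F\le d$ | $(F\ln(FT))^{1/4}\sqrt{dT\ln T}$ | $F^{1/4}\sqrt{dT}$ |
| $d\le F\le2^d$ | $(d\ln F)^{1/4}\sqrt{dT}\,\ln T$ | $(d\ln F/\ln 2d)^{1/4}\sqrt{dT}$ |

We borrow two ideas from [7]: a mixture of occasionally repaired predictors, and a planted Gaussian action for the lower bound. We treat every $c$ under correlated noise. For long horizons, we also improve all four entries at $c=1$.

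Several other ingredients are known. They are quadratic bonuses [8], discounting [9], log-barrier exploration [10], negatively correlated sampling in semi-bandits [11], leverage corrections [12] and barycentric spanners [13]. The square root of a weighted design matrix also appears in factorization mechanisms for privacy [14]. Disturbances common to all actions were studied for $c=1$ in [15].

## III. System Model and Problem Formulation

### A. Network Model

There are $N$ edge nodes and a library $\mathcal F$ of $F$ files. The horizon $T$ is known. In slot $t$, node $n$ sees attribute vectors $x_{f,n,t}\in\mathbb R^d$ and caches a set $\mathcal F_{n,t}$ of $c<F$ files. It then observes the demands for those files.

### B. Content Popularity and Correlation

The demand for file $f$ is

$$y_{f,n,t}=x_{f,n,t}^\top\theta_n^*+w_{n,t}+\varepsilon_{f,n,t}.$$

After rescaling, $\|x_{f,n,t}\|\le1$ and $\|\theta_n^*\|\le1$. The attributes may depend on $\theta_n^*$ and on the whole past.

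Given the past and the current attributes, the vector $(\varepsilon_{f,n,t})_f$ is independent of the current cache choice. Each of its entries has conditional mean zero and variance at most $\sigma^2$. *Their joint law is arbitrary and unknown.*

Except in Section V, we take $w_{n,t}=0$. The zero-mean model of [1] is the case in which all files at a node have the same bounded $\varepsilon_{f,n,t}$.

### C. Problem Formulation

Let $\mu_{f,n,t}=x_{f,n,t}^\top\theta_n^*$. The time-averaged regret is

$$R(T)=\frac1T\,\mathbb E\sum_{t,n}\Big(\max_{|S|=c}\sum_{f\in S}\mu_{f,n,t}-\sum_{f\in\mathcal F_{n,t}}\mu_{f,n,t}\Big).$$

Common noise cancels between two full caches, so this agrees with the regret of [1] in their model.

We run each node separately and drop the indices $n,t$ where possible. We write $\|z\|_H^2=z^\top Hz$, denote the pseudoinverse by $\dagger$, and use $C,C_0$ for absolute constants. Put

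$$L=\ln\Big(e+\frac{2T}{\sigma^2d}\Big),\qquad \delta=\sqrt{dL/T}.$$

## IV. Covering Regression Based Popularity Prediction and Edge Caching

### A. Location Feature Vector Estimation

Ridge regression counts $c$ similar files as $c$ observations, even if their noises coincide. We instead credit a slot with a small ellipsoid that covers the cached attributes.

The node keeps an estimate $\hat\theta$ and a matrix $V$, initially $0$ and $\sigma^2dI$. Let $u_f=V^{-1/2}x_f$. For $H\succeq0$, let $g(u,H)$ be the least $g\ge0$ with $uu^\top\preceq H+gI$. This takes one eigenvalue computation, and $g(u,H)\le\|u\|^2$.

For an ordered cache $(f_1,\dots,f_c)$, define $H_0=0$ and

$$g_i=g(u_{f_i},H_{i-1}),\qquad H_i=\big(H_{i-1}^2+2g_iu_{f_i}u_{f_i}^\top\big)^{1/2}.$$

Let $H=H_c$, $\omega=1/\max\{1,\|H\|\}$ and $G=\omega H$. With a discount $0\le\chi\le L/T$, the update is

$$\begin{aligned}\hat\theta'&=\hat\theta+2\omega V^{-1/2}(I+G)^{-1}H^\dagger\sum_i g_iu_{f_i}\big(y_{f_i}-x_{f_i}^\top\hat\theta\big),\\ V'&=(1+\chi)^{-1}V^{1/2}(I+G)V^{1/2}.\end{aligned}\tag{2}$$

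**Lemma 1.** *We have $\sum_i g_i\le\operatorname{tr}H$. For every $i$, $H_{i-1}\preceq H_i$ and $u_{f_i}u_{f_i}^\top\preceq2H$.*

**Lemma 2.** *On every trajectory, $\sum_t\operatorname{tr}G_t\le5dL$. Let $z=V^{1/2}(\theta^*-\hat\theta)$, and let $z'$ be its value after (2). Conditionally on the past, the attributes and the ordered cache,*

$$(1+\chi)\,\mathbb E\|z'\|^2\le\|z\|^2-\tfrac12\|z\|_G^2+2\sigma^2\operatorname{tr}G.\tag{3}$$

The proofs are in Appendices A and B. Summing (3) and using $\|z_1\|^2\le\sigma^2d$ gives

$$\sum_t\mathbb E\|z_t\|_{G_t}^2\le22\sigma^2dL,\qquad\text{and, if }\chi=L/T,\quad\sum_t\mathbb E\|z_t\|^2\le12\sigma^2dT.\tag{4}$$

Neither bound depends on $c$, $F$ or the correlation.

### B. CRC Caching Algorithm

The covering regression caching (CRC) algorithm uses one of three modes, chosen in advance from $c,d,F$. We take $\sigma=1$, but display $\sigma$ in Mode 2 for later use.

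We need dependent rounding [16]: if $q\in[0,1]^n$ has an integer sum, one can efficiently sample a subset of that size which contains $i$ with probability $q_i$, and contains both $i\ne i'$ with probability at most $q_iq_{i'}$.

**Mode 1: $F\le2c$.** Set $\chi=0$ and $\varrho=8\delta$.

1. *Predict.* Let $\hat\mu_f$ be $x_f^\top\hat\theta$ clipped to $[-1,1]$. Let $\mathcal B$ contain the $2\bar c$ files with the lowest predictions.
2. *Optimize and cache.* Maximize $\sum_{f\in\mathcal B}(q_f\hat\mu_f+\varrho\ln q_f)$ over $q\in[0,1]^{\mathcal B}$ with sum $\bar c$. Cache a rounding of $q$ and all files outside $\mathcal B$, in any order.
3. *Observe and update.* Apply (2).

**Mode 2: $F>2c$ and $c+\kappa\ge d$.** Set $\chi=L/T$ and $a=\sigma\sqrt{\bar cT/L}$.

1. *Predict.* Let $\hat\mu_f=x_f^\top\hat\theta$.
2. *Optimize and cache.* For $i=1,\dots,c$, choose an unused file $f_i$ maximizing $\hat\mu_f+a\,g(u_f,H_{i-1})$.
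3. *Observe and update.* Apply (2).

**Mode 3: $F>2c$ and $c+\kappa<d$.** Set $\chi=0$ and

$$\alpha=\sqrt{c+\kappa},\quad \ell=\ln(eK),\quad a=\frac{\alpha\sqrt c}{\delta},\quad \nu=\frac{\ell}{\alpha^2a},\quad p=\frac{\delta^2}{\alpha^2}.$$

Here $V\succeq dI$, so $\|H\|^2\le2c/d^2\le1$ and $G=H$.

This mode keeps countably many predictors $\hat\theta_j$, with weights $W_j$ summing to one and a shared matrix $V$. It starts with the single predictor $0$.

Let $\mathcal K=\{q\in[0,1]^F:\sum_fq_f=c\}$. Consider a law $P$ of an ordered cache $S$, with $\bar H=\mathbb E_PH$, and a vector $b$ with $0\le b_f\le\|u_f\|^2$. Call $(P,b)$ a *design for $q\in\mathcal K$* if, for all $f\ne f'$,

$$\begin{gathered}P(f\in S)=q_f,\qquad P(f,f'\in S)\le q_fq_{f'},\\ u_fu_f^\top\preceq2\bar H+b_fI,\qquad\langle q,b\rangle\le\operatorname{tr}\bar H.\end{gathered}\tag{5}$$

For exploration, choose a maximum-volume basis of the current attribute span from among the attribute vectors. Extend each basis file to a set of $c$ files, and let $q^0$ be the average of the indicators of these sets. If the span is zero, take any $q^0\in\mathcal K$.

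1. *Predict.* Define
$$s_j(b)=\arg\max_{s\in\mathcal K}\Big\{\sum_fs_f(x_f^\top\hat\theta_j+ab_f)-\frac{\|s\|^2}{T}\Big\},\qquad q(b)=(1-\delta)\sum_jW_js_j(b)+\delta q^0.$$
2. *Optimize and cache.* Find a design $(P,b)$ for $q=q(b)$, and cache $S\sim P$.
3. *Observe and score.* With $M=\sum_fq_fx_fx_f^\top$ and $X_j=\sum_fs_{jf}x_f$, compute
$$\hat r_j=X_j^\top M^\dagger\sum_{f\in S}x_fy_f,\qquad\lambda_j=X_j^\top M^\dagger X_j,$$
$$\Gamma_j=\min\{\nu\hat r_j,1\}+2\nu a\langle s_j,b\rangle+3\nu^2\lambda_j.$$
4. *Branch and update.* Let $v_f$ be the unit vector along $(2\bar H+b_fI)^\dagger u_f$, or any unit vector if this is zero.
   - Predictor $j$ has an unchanged child, with prior probability $1-p$.
   - For each $(f,k)\in\mathcal F\times\mathbb Z$, it has a child $\hat\theta_j+k\alpha V^{-1/2}v_f$, with prior probability $p2^{-|k|}/(3F)$.
   - Each child gets weight proportional to $W_je^{\Gamma_j}$ times its prior probability, and is then updated by (2).

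**Lemma 3.** *The design required in step 2 exists.*

Appendix C gives the proof.

### C. Regret Analysis

**Theorem 1.** *Let $1\le c<F$ and $\sigma=1$. Suppose that the conditional fourth moment of each noise is at most $3$. If $T\ge C_0d^{10}$, then CRC satisfies*

$$R(T)\le CN\sqrt{\frac{\bar c\,(\bar c+\kappa)\,d\ln T}{T}}.$$

*Modes 1 and 2 run in polynomial time and need neither the fourth moment nor the condition on $T$. Their respective bounds are*

$$48N\bar c\sqrt{\frac{dL}T}\qquad\text{and}\qquad19N\sqrt{\frac{\bar c(\bar c+d)dL}T}+\frac{10N\bar cdL}T.$$

The proof is in Appendix D. The moment conditions cover standard Gaussian noise and noise bounded by one. The term $\bar c^2$ is the cost of correlation, and $\bar c\kappa$ is the cost of searching the library. These two costs add rather than multiply.

## V. Robust Popularity Prediction and Edge Caching

### A. Anchored Caching Algorithm

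Now let $w_{n,t}$ be arbitrary, with no bound on its mean or size, and let $c\ge2$. Subtracting one observed demand from the others removes $w_{n,t}$. The differences are correlated, which Lemma 2 permits.

In each slot, first cache a file $f_1$ maximizing $x_f^\top\hat\theta$. Replace every $x_f$ by $(x_f-x_{f_1})/2$, and every observed $y_f$ by $(y_f-y_{f_1})/2$. Then choose $f_2,\dots,f_c$ and update as in Mode 2.

### B. Regret Analysis

**Theorem 2.** *For $2\le c<F$, $\sigma>0$, every $T$ and every disturbance $w$, the anchored algorithm satisfies*

$$R(T)\le46\sigma N\sqrt{\frac{\bar c(\bar c+d)dL}T}+\frac{10N\bar cdL}T.$$

The proof is in Appendix E. If all noise is common to the files, as in the demand equation of [1], the differences are noiseless. Taking $\sigma=T^{-1/2}$ then gives $R(T)=O(N\bar cd\ln T/T)$.

## VI. Lower Bound and Discussions

### A. Lower Bound

**Theorem 3.** *Let $1\le c<F$, $d\ge2$ and $T\ge C_0d^3$. Put $\underline\kappa=\min\{d,\sqrt{d\ln(1+K/d)}\}$. For every policy, some instance with $w=0$ and Gaussian noises of variance at most one has*

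$$R(T)\ge\frac NC\sqrt{\frac{\bar c\,(\bar c+\underline\kappa)\,d\ln T}T}.$$

The proof is in Appendix F. For $T\ge C_0d^{10}$, Theorems 1 and 3 give the following minimax rates, in units of $N\sqrt{\ln T/T}$.

| Range | Rate | Ratio of the bounds |
|---|---|---|
| $F\le2c$ | $(F-c)\sqrt d$ | $O(1)$ |
| $F\ge2c$ and $c\ge\kappa$ | $c\sqrt d$ | $O(1)$ |
| $2c\le F\le cd^2$ | $c\sqrt d+\sqrt{cd}\,\min\{K,d\}^{1/4}$ | $O(\ln^{1/4}d)$ |
| $cd^2\le F\le c2^d$ | $c\sqrt d+\sqrt c\,d^{3/4}\ln^{1/4}K$ | $O(1)$ |
| $F\ge c2^d$ | $c\sqrt d+\sqrt c\,d$ | $O(1)$ |

### B. Discussions

*1) Comparison with (1).* Our bound has larger order than (1) only when $\kappa\gg c\ln T$. Theorem 3 shows that (1) cannot hold in our model when $\underline\kappa\gg c\ln T$. The proof in [1] applies a fixed-design concentration inequality to attributes selected using earlier noise. We do not rely on that proof.

*2) Limitations.* We do not close the gap in the third row. Mode 3 is not computationally efficient, and its condition on $T$ is not optimized. The lower bound uses signed Gaussian demands and adaptive attributes, so smaller regret may be possible when attributes are fixed in advance.

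## VII. Conclusion

We have bounded the minimax regret of linear edge caching with correlated demands for every cache size and library size. The dependence on the horizon is exactly $\sqrt{\ln T/T}$, and the costs of correlation and of search are additive. A remaining task is to reach the bound of Theorem 1 efficiently in every regime.

## Appendix A: Proof of Lemma 1

Fix $i$ and write $u=u_{f_i}$, $g=g_i$, $A=H_{i-1}$, $B=H_i$. The square root is operator monotone, so $E=B-A\succeq0$. It suffices to prove $\operatorname{tr}E\ge g$ and $uu^\top\preceq2B$. Both are immediate if $g=0$.

Let $g>0$, so that $u$ lies in the range of $B$. Multiply $2guu^\top=BE+EB-E^2$ by $B^\dagger$ and take traces. This gives $g\,u^\top B^\dagger u\le\operatorname{tr}E$. If $\operatorname{tr}E<g$, then $uu^\top\preceq B\preceq A+(\operatorname{tr}E)I$, contradicting the minimality of $g$.

Next,

$$u^\top B^\dagger u=\frac2\pi\int_0^\infty u^\top(B^2+y^2I)^{-1}u\,dy.$$

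The integrand is at most $1/(2g)$, because $B^2\succeq2guu^\top$. It is also at most $2u^\top(A+yI)^{-2}u$, because $B^2\succeq A^2$. Split the integral at $g$ and use $u^\top(A+gI)^{-1}u\le1$. The result is $u^\top B^\dagger u\le5/\pi<2$. ∎

## Appendix B: Proof of Lemma 2

Let $Q=\sum_t\operatorname{tr}G_t$. By Lemma 1,

$$\|V^{1/2}G\|_{\rm F}^2=2\omega^2\sum_ig_i\|x_{f_i}\|^2\le2\operatorname{tr}G.$$

Cauchy–Schwarz gives $\sqrt{\operatorname{tr}V'}\le\sqrt{\operatorname{tr}V}+\sqrt{\operatorname{tr}G/2}$. Therefore

$$\frac{\operatorname{tr}V_{T+1}}{\sigma^2d^2}\le\Big(1+\frac{\sqrt{TQ/2}}{\sigma d}\Big)^2\le e^L\Big(1+\frac Q{4d}\Big).$$

Since $G\preceq I$, we have $\ln\det(I+G)\ge(\ln2)\operatorname{tr}G$. With the AM–GM inequality, this yields

$$Q\ln2-dL\le\ln\frac{\det V_{T+1}}{\det V_1}\le dL+\frac Q4.$$

Hence $Q\le5dL$.

For (3), let $D$ have columns $\sqrt{2g_i}\,u_{f_i}$. Then $DD^\top=H^2$, so $\|H^\dagger D\|\le1$. The vector $\xi=2\omega H^\dagger\sum_ig_iu_{f_i}\varepsilon_{f_i}$ thus satisfies

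$$\|\xi\|^2\le2\omega^2\sum_ig_i\varepsilon_{f_i}^2.$$

This bound has no cross terms. Consequently $\mathbb E\|\xi\|^2\le2\sigma^2\operatorname{tr}G$ for every joint law of the noises, and $\mathbb E\xi=0$. Substitution in (2) gives

$$(1+\chi)\|z'\|^2=(z-\xi)^\top(I+G)^{-1}(z-\xi).$$

Take expectations and use $(I+G)^{-1}\preceq I-G/2$. ∎

## Appendix C: Proof of Lemma 3

We first construct a design for a fixed $q$. Put each file with $q_f>0$ in its own bin, of mass $q_f$. While two bins have mass at most $1/2$, merge them. At the end, all masses are at most one, and at most one bin has mass at most $1/2$. Order the bins with that bin first.

Select $c$ bins by dependent rounding. From each selected bin, independently draw one file with probability proportional to $q_f$. List the files in bin order. The first line of (5) then holds.

Let $H_{<f}$ be the matrix built from the bins preceding that of $f$. It is zero for the first bin. For any other bin, conditioning on $f\in S$ affects $H_{<f}$ only through the selection of that bin, an event of probability above $1/2$. Lemma 1 gives

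$$\mathbb E[H_{<f}\mid f\in S]\preceq2\bar H.$$

Set $b_f=\mathbb E[g(u_f,H_{<f})\mid f\in S]$, or $b_f=\|u_f\|^2$ if $q_f=0$. Averaging the definition of $g$ gives $u_fu_f^\top\preceq2\bar H+b_fI$. Also $\langle q,b\rangle=\mathbb E\sum_ig_i\le\operatorname{tr}\bar H$.

The set $\mathcal D(q)$ of designs is therefore nonempty. It is convex and compact, and its graph in $q$ is closed. The map $q(b)$ is continuous, since the objectives defining the $s_j(b)$ are uniformly strongly concave. Kakutani's theorem gives a fixed point of $(P,b)\mapsto\mathcal D(q(b))$. The constraints are measurable in the history and continuous in $(P,b)$, so the fixed point can be selected measurably. ∎

## Appendix D: Proof of Theorem 1

We bound the cumulative regret of one node. Let $S^*$ be an optimal cache, with indicator $s^*$. Write $\mathbb E_t$ for expectation given the past and the current attributes.

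### Mode 1

Let $\Delta_f=\mu_f-\hat\mu_f$. Every cached file satisfies $\Delta_f^2\le2\|z\|_G^2+4\operatorname{tr}G$. This follows from Lemma 1 if $\omega=1$, and from $|\Delta_f|\le2$ and $\operatorname{tr}G\ge1$ otherwise.

Let $E_t^2=\mathbb E_t[2\|z\|_G^2+4\operatorname{tr}G]$, and set $q_f=1$ outside $\mathcal B$. Then $|\Delta_f|\le E_t/\sqrt{q_f}$. By (4) and Lemma 2, $\sum_t\mathbb EE_t^2\le64dL=\varrho^2T$.

The set $S^*$ omits $i\le\bar c$ files outside $\mathcal B$ and contains $\bar c+i$ files of $\mathcal B$. Let $\mathcal B'$ be the $\bar c$ of the latter with the smallest $q_f$. The predicted value of $S^*$ is at most that of $\mathcal B'\cup(\mathcal F\setminus\mathcal B)$. First-order optimality of $q$ therefore gives

$$\langle s^*-q,\hat\mu\rangle\le2\bar c\varrho-\varrho\sum_{f\in\mathcal B'}q_f^{-1}.$$

The errors satisfy

$$\langle s^*-q,\Delta\rangle\le3\bar cE_t+2\sum_{f\in\mathcal B'}\frac{E_t}{\sqrt{q_f}}\le3\bar cE_t+\varrho\sum_{f\in\mathcal B'}q_f^{-1}+\frac{\bar cE_t^2}\varrho.$$

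Adding and summing over $t$ gives regret at most $6\bar c\varrho T=48\bar c\sqrt{dLT}$.

### Mode 2

At most $5dL$ slots have $\omega<1$, and each costs at most $2\bar c$. Consider any other slot, and put $h=\|z\|_G+\|z\|^2/(4a)$. For all $f$ and $i$,

$$|\mu_f-\hat\mu_f|\le\|z\|_{H_{i-1}}+\sqrt{g(u_f,H_{i-1})}\,\|z\|\le h+a\,g(u_f,H_{i-1}).\tag{6}$$

Pair each uncached file $f^*\in S^*$ with a distinct cached file $f_i\notin S^*$. There are at most $\bar c$ pairs. Since $f^*$ was available at step $i$, the selection rule and (6) give $\mu_{f^*}-\mu_{f_i}\le2h+2ag_i$.

The slot therefore costs at most $2\bar ch+2a\operatorname{tr}G$. By (4), these costs have expected sum at most

$$2\bar c\sigma\sqrt{22dLT}+\frac{6\bar c\sigma^2dT}a+10adL=\sigma\sqrt{\bar cdLT}\,\big(\sqrt{88\bar c}+16\sqrt d\big).\tag{7}$$

This is at most $19\sigma\sqrt{\bar c(\bar c+d)dLT}$. The main bound follows because $\bar c=c$ and $d\le c+\kappa$ in this mode.

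### Mode 3

Put $U=\alpha\sqrt{cdLT}=adL$ and $D=c^2+\min\{F,cd\}$. We must show that the regret is $O(U)$.

Since $\kappa<d$, we have $\kappa^2=\ell\min\{K,d\}$ and $\ell\le\kappa$. Thus $D\ell\le c\alpha^4$, and

$$\nu a\le1,\qquad\nu DT\le U,\qquad\frac{pT\ell}\nu=\frac{c\alpha^2T}a=U,\qquad c\delta T\le U.\tag{8}$$

Also $\nu\le\delta/c$. The condition on $T$ ensures that $30c^2d^2\delta\le1$.

*Step 1: moments of the scores.* Let $\bar s=\sum_jW_js_j$, so that $\bar s\le2q$. By Cauchy–Schwarz, every representation $X_j=\sum_f\beta_fx_f$ gives $\lambda_j\le\sum_f\beta_f^2/q_f$.

In the maximum-volume basis, Cramer's rule gives $|\beta_f|\le c$, while $q_f\ge\delta/d$. Hence $\lambda_j\le c^2d^2/\delta$, and

$$30\nu^2c^2\lambda_j\le1.\tag{9}$$

Taking $\beta=s_j$ gives $\sum_jW_j\lambda_j\le2F$. Moreover, $\sum_jW_jX_jX_j^\top\preceq2cM$, so $\sum_jW_j\lambda_j\le2cd$.

Let $\bar r_j=X_j^\top M^\dagger\sum_fq_fx_fy_f$, which is the mean of $\hat r_j$ given all $F$ demands. A weighted least-squares fit is an orthogonal projection, so

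$$\Big\|M^\dagger\sum_fq_fx_fy_f\Big\|_M^2\le\sum_fq_fy_f^2.$$

Since $\mathbb E_ty_f^2\le2$ and $\mathbb E_ty_f^4\le30$, it follows that

$$\sum_jW_j\mathbb E_t\bar r_j^2\le4c^2,\qquad\mathbb E_t\bar r_j^4\le30c^2\lambda_j^2.$$

The covariance matrix of the cache indicators has zero row sums and nonpositive off-diagonal entries. It is therefore at most $2\operatorname{diag}(q)$. This gives $\mathbb E_t(\hat r_j-\bar r_j)^2\le4\lambda_j$, and hence $\sum_jW_j\mathbb E_t\hat r_j^2\le8D$.

For real $x$, the quantity $(x-\frac12)_+$ is at most both $x^2/2$ and $x^4$. Apply these bounds to $\nu(\hat r_j-\bar r_j)$ and $\nu\bar r_j$, respectively. With (9), they give $\mathbb E_t(\nu\hat r_j-1)_+\le3\nu^2\lambda_j$. Since $\mathbb E_t\hat r_j=\langle s_j,\mu\rangle$,

$$\mathbb E_t\Gamma_j\ge\nu\langle s_j,\mu+2ab\rangle.\tag{10}$$

The last two terms of $\Gamma_j$ sum to at most $3$, by (8), (9) and $\langle s_j,b\rangle\le c/d$. Using $e^{\min\{x,1\}}\le1+x+x^2$, we obtain

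$$e^{\Gamma_j}\le1+\nu\hat r_j+\nu^2\hat r_j^2+C\big(\nu a\langle s_j,b\rangle+\nu^2\lambda_j\big).$$

Average over $j$ and use (5):

$$\mathbb E_t\ln\sum_jW_je^{\Gamma_j}\le\nu\langle\bar s,\mu\rangle+C\nu^2D+C\nu a\operatorname{tr}\bar H.\tag{11}$$

*Step 2: a comparison predictor.* For the analysis only, follow a random path $j_1,j_2,\dots$ through the tree of predictors. This path does not affect the algorithm. At the current predictor $j$, put

$$z=V^{1/2}(\theta^*-\hat\theta_j),\qquad\pi_f=\frac{s_f^*+s_{jf}}{2c}\le\frac1c,\qquad\Psi=\sum_f\pi_f(v_f^\top z)^2.$$

With probability $1-p$, move to the unchanged child. Otherwise draw $f\sim\pi$ and move to child $(f,k_f)$, where $k_f$ is an integer nearest to $v_f^\top z/\alpha$. These draws use fresh randomness.

Such a shift lowers $\|z\|^2$ by at least $(v_f^\top z)^2-\alpha^2/4$. The unchanged child has probability at least $1/2$. Applying (3) after the shift gives

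$$\mathbb E_t\|z'\|^2\le\|z\|^2-p\Big(\Psi-\frac{\alpha^2}4\Big)-\frac14\|z\|_{\bar H}^2+2\operatorname{tr}\bar H,$$

where we also condition on the path so far. Summation and Lemma 2 yield

$$\sum_t\mathbb E\Psi_t\le12\alpha^2T,\qquad\sum_t\mathbb E\|z_t\|_{\bar H_t}^2\le48dL.\tag{12}$$

Since $|k_f|\le1+(v_f^\top z)^2/\alpha^2$, the relative entropy of one step of the path to its prior is

$$p\sum_f\pi_f\ln\big(3F\pi_f2^{|k_f|}\big)\le p\big(\ln(3K)+1+\Psi/\alpha^2\big).$$

The expected total is $O(pT\ell)$.

Now condition on the whole real trajectory. The sum $\sum_t\ln\sum_jW_je^{\Gamma_j}$ equals the logarithm of the prior mean of $\exp(\sum_t\Gamma_{j_t})$. The Gibbs variational inequality, followed by taking expectations, gives

$$\mathbb E\sum_t\Gamma_{j_t}\le\mathbb E\sum_t\ln\sum_jW_je^{\Gamma_j}+CpT\ell.$$

Combine this with (8), (10) and (11):

$$\mathbb E\sum_t\big(\langle s_{j_t},\mu+2ab\rangle-\langle\bar s,\mu\rangle\big)\le CU.\tag{13}$$

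*Step 3: accuracy of the comparison predictor.* Let $h=(2\bar H+b_fI)^\dagger u_f$. By (5), $u_f=2\bar Hh+b_fh$ and $2\|h\|_{\bar H}^2+b_f\|h\|^2\le1$. Therefore

$$|u_f^\top z|\le\sqrt2\,\|z\|_{\bar H}+\sqrt{b_f}\,|v_f^\top z|\le\sqrt2\,\|z\|_{\bar H}+ab_f+\frac{(v_f^\top z)^2}{4a}.$$

The definition of $s_j$ then gives

$$\begin{aligned}\langle s^*,\mu\rangle-\langle s_j,\mu+2ab\rangle&\le\frac cT+\sum_f(s_f^*+s_{jf})\big(|u_f^\top z|-ab_f\big)\\&\le\frac cT+2\sqrt2\,c\|z\|_{\bar H}+\frac{c\Psi}{2a}.\end{aligned}$$

By (8) and (12), the expected sum over $t$ is $O(U)$. Add (13) and use $\langle\bar s-q,\mu\rangle\le2c\delta$. The regret is $O(U)$. ∎

## Appendix E: Proof of Theorem 2

The transformed data follow the linear model with no disturbance. Their attributes have norm at most one, and their noises have variance at most $\sigma^2$. All transformed predictions are nonpositive, and $f_1$ has transformed mean zero.

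The argument for Mode 2 applies to every pair except one containing $f_1$. For that pair, (6) at step 2 gives

$$\mu_{f^*}\le\hat\mu_{f_2}+ag_2+h\le ag_2+h.$$

A slot with $\omega=1$ thus costs at most $2\bar ch+3a\operatorname{tr}G$ in transformed units. The constant $16$ in (7) becomes $21$, and $\sqrt{88+21^2}=23$. Returning to the original units doubles this to $46$. The slots with $\omega<1$ still cost at most $10\bar cdL$ in total. ∎

## Appendix F: Proof of Theorem 3

Notation introduced here is local to this appendix. It suffices to treat one node. We place independent copies of the construction at the others, so a policy could simulate their data by itself.

*Step 1: construction.* Let $m=\lceil d/2\rceil$. Set aside $c-\bar c$ noiseless filler files. Divide the other files into $k$ types, with at least $\bar c$ files each. We use two versions, in which a slot provides $r$ distinct observations.

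- In version I, $k=2$. Files of one type share a standard Gaussian noise, independent between the types. Both demands are disclosed, so $r=2$.
- In version II, used when $F\ge2c$, we take $k=\min\{\lfloor K\rfloor,2^m\}$. All noises are independent standard Gaussians, so $r=c$.

Let $\epsilon$ be a small absolute constant, fixed in Steps 3 and 4. Put

$$x=\frac km,\quad\varkappa=\sqrt{m\ln(1+x)},\quad s^2=\frac{\epsilon\varkappa}m,\quad J=\Big\lceil\frac{\ln T}{40s^2}\Big\rceil,\quad\tau=\Big\lfloor\frac TJ\Big\rfloor.$$

Define $\rho>0$ by $\mathcal E:=r\tau\rho^2=\epsilon^2\varkappa$. From $2\le k\le2^m$, we have $1\le\varkappa\le2m$, $\ln(1+x)\le1.05\varkappa$ and $\ln k\le C\varkappa$.

Draw $\theta^*=(1/2,\vartheta)$ with $\vartheta\sim\mathcal N(0,I_{d-1}/(d\ln T))$. Fillers have attribute $(1,0)$. There are $J$ phases of $\tau$ slots, and any remaining slots have zero attributes.

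At the start of a phase, condition on all earlier observations and on the earlier variables $(\gamma,i^*)$ defined next. Inductively, $\vartheta\sim\mathcal N(\bar\vartheta,\Lambda^{-1})$. Let the columns of $W$ be orthonormal eigenvectors for the $m$ smallest eigenvalues of $\Lambda$, each multiplied by the square root of its eigenvalue. Then $z=W^\top(\vartheta-\bar\vartheta)$ is standard Gaussian.

Draw a uniform type $i^*$ and independent standard Gaussian vectors $\xi_i\in\mathbb R^m$. Set

$$\gamma_{i^*}=sz+\sqrt{1-s^2}\,\xi_{i^*},\qquad\gamma_i=\xi_i\ \ (i\ne i^*),\qquad\phi_i=\gamma_i/\|\gamma_i\|.$$

Equivalently, $z=s\gamma_{i^*}+\sqrt{1-s^2}\,z'$, where the $\gamma_i$ and $z'$ are independent standard Gaussians, independent of $i^*$.

Give type $i$ the attribute $(-2\tilde x_i^\top\bar\vartheta,\tilde x_i)$, where $\tilde x_i=\rho W\phi_i$. Its mean demand is $\rho\phi_i^\top z$. After the phase, the posterior is again Gaussian, with precision

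$$\Lambda+\frac{s^2}{1-s^2}WW^\top+\sum_{\text{observations}}\tilde x\tilde x^\top.$$

*Step 2: norm constraints.* We have $\|W\|^2\le3\operatorname{tr}\Lambda/d$. Each phase therefore multiplies $\operatorname{tr}\Lambda$ by at most $1+5s^2$. Since $\rho^2\le Cd\ln T/T$, in every phase

$$\|\tilde x_i\|^2\le Cd^2(\ln T)^2T^{-7/8}\le\tfrac14.$$

Let $\mathcal V$ be the event that $\vartheta$ and all the means $\bar\vartheta$ have norm at most $1/2$. Doob's inequality gives $\mathbb P(\mathcal V^c)\le4/\ln T$. On $\mathcal V$, all norm constraints hold, and no file has a larger mean than a filler.

To obtain valid instances everywhere, use zero attributes from the first violation onward. Use the zero instance if $\|\vartheta\|>1/2$. We analyze the unmodified process, which agrees with this one on $\mathcal V$.

*Step 3: the planted type is hard to find.* Fix a phase and its past. Let $A$ be any type chosen by the policy during that phase. Let $\mathcal S$ be the event that all angles between the $\phi_i$ are at least $\arcsin(1/16)$.

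We have $\mathbb P(\mathcal S)\ge1/2$. For $m=1$ this is immediate. For $m\ge2$, a spherical cap of that angle has measure at most $16^{1-m}$, and a union bound applies.

Let $\mathbb P_0$ be the law under which $z$ is independent of $(\gamma,i^*)$, with the same marginals and the same observation rule. Realize each observation as the endpoint of a unit-time Brownian motion with the appropriate drift, and concatenate these paths.

Under $\mathbb P_0$, given $(\gamma,i^*)$ and the path so far, $z\sim\mathcal N(\hat z,I-\Pi)$. Here $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi\le\mathcal E$, and $\hat z$ is a continuous martingale starting at zero. The likelihood ratio of $\mathbb P$ to $\mathbb P_0$ on this information is the ratio of densities

$$\frac{\mathcal N(\gamma_{i^*};\,s\hat z,\,I-s^2\Pi)}{\mathcal N(\gamma_{i^*};\,0,\,I)}\le\exp\big(s^2\mathcal E+s\hat z^\top\gamma_{i^*}\big).$$

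Put $B=\frac1{10}\ln(2+x)$, so that $s^2\mathcal E\le B$. Let $\mathcal A$ be the event that $s\hat z^\top\gamma_{i^*}$ reaches $B$ during the phase. Stop at that time, or at the end of the phase. Under $\mathbb P_0$, the index $i^*$ is independent of $\gamma$, $A$ and $\hat z$. Hence

$$\mathbb P(A=i^*,\mathcal S)\le e^{2B}\Big(\mathbb P_0(\mathcal A)+\frac{\mathbb P(\mathcal S)}k\Big)\le e^{2B}\mathbb P_0(\mathcal A)+\frac23\mathbb P(\mathcal S).\tag{14}$$

We bound $\mathbb P_0(\mathcal A)$ in two ways. First, $\mathbb E_0[\|\hat z\|^2\mid\gamma]\le\mathcal E$. The Gaussian matrix $(\gamma_1,\dots,\gamma_k)$ has expected squared operator norm at most $C(m+k)$. Doob's inequality gives

$$\mathbb P_0(\mathcal A)\le\frac{Cs^2\mathcal E(1+1/x)}{B^2}\le C\epsilon^3.$$

Second, we claim that $\mathbb P_0(\mathcal A)\le Ce^{-5B}$. This is trivial for $x<1$, so let $x\ge1$. Then $\varkappa\ge5B$. The conditional mean of $2^{-m/2}e^{\|z\|^2/4}$ is a martingale with mean one, and it equals

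$$\det(I+\Pi)^{-1/2}\exp\big(\tfrac12\hat z^\top(I+\Pi)^{-1}\hat z\big)\ge\exp\big(\tfrac14\|\hat z\|^2-\tfrac12\mathcal E\big).$$

Thus $\|s\hat z\|$ reaches $\beta=\sqrt{B/40}$ with probability at most

$$\exp\Big(\frac{\mathcal E}2-\frac{\varkappa}{1600\epsilon}\Big)\le e^{-5B}.$$

Stop $s\hat z$ when its norm reaches $\beta$. By Doob's inequality, its inner product with $\gamma_{i^*}$ then reaches $B$ with probability at most

$$\frac2B\,\mathbb E\sup_{\|h\|\le\beta}\frac1k\sum_i\Big(h^\top\gamma_i-\frac B2\Big)_+\le\frac{2\beta}B\Big(e^{-B^2/(8\beta^2)}+2\sqrt{m/k}\Big)\le Ce^{-5B}.$$

The first term in parentheses comes from the Gaussian mean for a fixed $h$. The second comes from symmetrization and Rademacher contraction. This proves the claim.

The two bounds together give $e^{2B}\mathbb P_0(\mathcal A)\le C\epsilon^{9/5}$. For small $\epsilon$, (14) yields $\mathbb P(A\ne i^*,\mathcal S)\ge1/7$. Also $\|\gamma_{i^*}\|\ge\sqrt m/C$ with probability at least $13/14$. Therefore, for some absolute $c_1>0$ independent of $\epsilon$,

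$$\mathbb E\big[\|\gamma_{i^*}\|(1-\phi_A^\top\phi_{i^*})\big]\ge c_1\sqrt m.\tag{15}$$

*Step 4: regret.* Given $(\gamma,i^*)$ and the observations, the posterior covariance of $z'$ has trace at least $m-\mathcal E$. Its posterior mean thus has expected squared norm at most $\mathcal E$. Hence $\mathbb E\phi_A^\top z'\le\sqrt{\mathcal E}$, while $\mathbb E\phi_{i^*}^\top z'=0$. With (15), and $\epsilon$ small enough,

$$\mathbb E(\phi_{i^*}-\phi_A)^\top z\ge c_1\sqrt{\epsilon\varkappa}-\epsilon\sqrt\varkappa\ge\sqrt\varkappa/C.$$

Every cache contains at least $\bar c$ non-filler files. Let $Z$ be the sum of $\rho(\phi_{i^*}-\phi_A)^\top z$ over the types $A$ of the first $\bar c$ such files, and over all slots of all phases. Then $\mathbb EZ\ge\bar cJ\tau\rho\sqrt\varkappa/C$.

Each summand is at most $2\rho(s\|\gamma_{i^*}\|+\max_i|\phi_i^\top z'|)$ in absolute value. This has $L^2$ norm at most $C\rho\sqrt\varkappa$, so $\sqrt{\mathbb EZ^2}\le C\,\mathbb EZ$.

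The regret is at least $Z$ on $\mathcal V$, and it is nonnegative elsewhere. For large $C_0$, its mean is therefore at least

$$\mathbb EZ-\sqrt{\mathbb EZ^2\,\mathbb P(\mathcal V^c)}\ge\tfrac12\mathbb EZ\ge\frac{\bar c}C\sqrt{\frac{\varkappa\,dT\ln T}r}.$$

Version I gives order $\bar c\sqrt{dT\ln T}$. This suffices when $F<2c$, since then $\underline\kappa\le\sqrt2$. In version II, $\varkappa\ge\underline\kappa/C$, which gives order $\sqrt{c\,\underline\kappa\,dT\ln T}$. Take the larger bound, and fix parameters whose regret is at least the prior average. ∎
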